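# The Computational Price of Collaborative Exploration with Low Rank Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagaraj et al. (2023) consider $N$ users who share a $d$-dimensional linear MDP and whose rewards have rank $r$. For large $N$, they serve every user with $\tilde O(r)$ trajectories per user and time step, provided that some policy has nearly isotropic reward features. We ask what the existence of that policy is worth to a learner with limited time to look for it. We give a polynomial time algorithm that uses $\tilde O(r+\sqrt d)$ trajectories per user and time step. More generally, $\tilde O(r+\sqrt{d/k})$ suffice in time $d^{O(k)}$. Conversely, we turn any learner that uses $m$ trajectories per user and time step into an algorithm that finds a vector of sparsity $\Theta(d/m)$ hidden in a subspace. Under the planted sparse vector conjecture, the exponent of $\sqrt d$ is therefore optimal, even with rank two and known deterministic transitions. Under its subexponential form, the whole tradeoff has the optimal exponent.

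## 1 Introduction

Collaboration can make reinforcement learning (RL) much cheaper. When many users share their dynamics and have low rank rewards, Nagaraj et al. (2023) show that the number of trajectories needed from each user depends only logarithmically on the dimension. They do not require an incoherent reward matrix. Instead they assume that some exploration policy has nearly isotropic features, and they find one by solving a max–min problem over policies and directions.

In this work, we determine how much of this saving survives when computation is limited.

**Motivation.** In a recommendation system, one customer may have a taste that nobody else shares. This raises the rank by only one, and data from other customers says nothing about it. The system must notice the taste by testing that customer. Since it does not know who the customer is, it must test everybody. An isotropic policy does this with a few trajectories per user, so the cost of collaboration depends on whether such a policy can be found.

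Remark 5.9 of Nagaraj et al. counts the policy search among the polynomial time phases, and leaves the complexity of matrix estimation open. We find that estimation is easy and that the policy search is the obstacle.

**Our Contributions.** In this summary the isotropy parameters are constants, $N$ is a large polynomial in $d$ and $H$, and costs are per user and time step.

a) **An Efficient Algorithm:** We serve every user in polynomial time at cost $\tilde O(r+\sqrt d)$. Under these assumptions, we know of no earlier polynomial time guarantee below the cost $d$ of learning each reward vector separately. We also drop the reachability and policy covering assumptions of Nagaraj et al.

b) **Trading Time for Trajectories:** In time $d^{O(k)}$ the cost falls to $\tilde O(r+\sqrt{d/k})$. Taking $k=d$ recovers the known statistical rate.

c) **A Matching Reduction:** Any polynomially better learner would find planted sparse vectors beyond their conjectured threshold. The reduction is unconditional and works on worst case inputs. The resulting lower bounds are conditional.

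d) **The Last Few Users:** For constant $r$ and $H$, a polynomial time learner can have logarithmic cost if it may fail $\sqrt d$ users. Under the conjecture, it cannot if it may fail only $d^{1/2-\Omega(1)}$ users.

### 1.1 Related Works

**Related Settings:** The closest work is Nagaraj et al. (2023). Guo & Moothedath (2026) reuse its max–min search and follow it with a spectral estimator, whose guarantees need at least order $d^2$ trajectories per user. Kane et al. (2022) prove a computational-statistical gap for single-user RL with linear value functions. In our hard instances each user alone is easy to learn, and only the saving from collaboration is hard to obtain.

Two of our tools are borrowed. Meeting convex constraints by playing a planner against a no-regret learner follows Miryoosefi et al. (2019). Growing a subspace one row at a time follows Krishnamurthy & Singh (2013).

**Sparse Vectors in Subspaces:** The $\ell_1/\ell_\infty$ linear program finds a planted sparse vector up to the square root threshold (Spielman et al., 2012; Demanet & Hand, 2014). Our policy search turns this relaxation into a design criterion, and strengthens it using Maurey's empirical method (Pisier, 1981). Enumerating small subsets gives similar time tradeoffs in certification problems (Ding et al., 2021).

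Bhattiprolu (2026) proves that the $\ell_1/\ell_2$ distortion of a subspace is hard to approximate. This concerns *evaluating* isotropy, and does not by itself constrain a learner, who need never certify the policy it uses.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d$ for the unit ball of $\mathbb R^d$, and $P_V$ for the orthogonal projection onto $V$. A density matrix is a positive semidefinite matrix of trace one. The letter $C$ denotes absolute constants.

The letter $\mathsf P$ denotes a quantity bounded by a fixed polynomial in $d,H,C_\mu,1/\zeta,1/\xi,1/\epsilon$ and $\log(N/\delta)$. It may change between occurrences. Running times count operations on real numbers, and include the cost of executing the policies queried.

## 2 Problem Setting

**Linear MDP Setting.** We use the model of Nagaraj et al. The $N$ users share a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, an initial distribution and unknown transitions. There are known embeddings $\phi,\psi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $d\ge2$, $\|\phi\|_1\le1$ and $\|\psi\|\le1$, such that:

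1. $P_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{ih}(\cdot)$, for signed measures $\mu_{ih}$ of total variation norm at most $C_\mu$.
2. User $u$ receives the deterministic reward $\langle\theta_{hu},\psi(s,a)\rangle\in[0,1]$ at step $h$, where $\|\theta_{hu}\|\le\sqrt d$.

The learner repeatedly picks a user and a policy and observes one trajectory. With probability $1-\delta$, it must output $\epsilon$-optimal policies for all but $b$ users. The original problem is $b=0$.

We write $\psi_h$ for the reward feature at step $h$ of a trajectory. A *mixture* draws one of finitely many policies at the start of each trajectory.

**Assumption 2.1.** For each $h$, the matrix $\Theta_h$ with rows $\theta_{hu}$ has rank at most $r\le d$.

**Assumption 2.2** (Assumption 5.6 of Nagaraj et al.)**.** For each $h$, some policy $\Pi^*_h$ satisfies
$$\mathbb E\big[\sqrt d\,|\langle\psi_h,x\rangle|-\xi d\,\langle\psi_h,x\rangle^2\big]\ge\zeta\qquad\text{for all unit }x.$$

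The learner knows $r$ and $\zeta,\xi>0$. Put $\tau=\zeta/\sqrt d$, $\Lambda=1/(d\xi^2)$ and $\beta=\zeta\xi$. Since $\mathbb E|X|\le(\mathbb EX^2)^{1/2}$, under $\Pi^*_h$ we have
$$\mathbb E|\langle\psi_h,x\rangle|\ge\tau\|x\|,\qquad \mathbb E\psi_h\psi_h^\top\preceq\Lambda I,\qquad \tau^2/\Lambda=\beta^2\le1.\tag{1}$$

**Reward Free Exploration.** We use Theorem 1 and Remark 4.1 of Wagenmaker et al. (2022), which state the following. Suppose $P_h=\langle\varphi,\nu_h\rangle$ for known features $\varphi\in\mathcal B_{d'}$, where $\||\nu_h|(\mathcal S)\|\le\sqrt{d'}$. Then $\mathrm{poly}(d',H,1/\eta,\log(1/\delta'))$ trajectories suffice to build a planner. With probability $1-\delta'$, it returns an $\eta$-optimal policy for every reward $\langle\varphi,w_h\rangle\in[0,1]$ with $\|w_h\|\le\sqrt{d'}$. The running time is polynomial in the same quantities and $|\mathcal A|$.

For any known $g:\mathcal B_d\to[0,1]$, this applies to
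$$\varphi=\tfrac12(\phi,\psi,g(\psi),0,\dots,0),\qquad d'=\lceil4(C_\mu^2+1)d\rceil.$$
A random initial state uses one extra step and one spare coordinate. We can therefore plan for all rewards of the model at once. With a fresh run, we can also approximately maximize $\mathbb Eg(\psi_h)$ for any one bounded function $g$. These trajectories may come from any users.

## 3 Connection to Sparse Vectors in Subspaces

Suppose our estimate of a user's reward vector is wrong by $x$. We notice this only when that user visits a feature with $\langle\psi_h,x\rangle\ne0$.

**Definition 3.1.** A mixture is *$p$-detecting* at step $h$ if $\mathbb P(\langle\psi_h,x\rangle\ne0)\ge p$ for every $x\ne0$.

By (1) and Cauchy–Schwarz, $\Pi^*_h$ is $\beta^2$-detecting. Now consider a single state whose $n$ action features form the rows of an injective matrix. The uniform policy is $p$-detecting exactly when the column space has no nonzero vector with fewer than $pn$ nonzero entries. If there is such a vector, a $p$-detecting policy must favor its support. This leads to the following problem.

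**Definition 3.2.** A subspace $W_0\subseteq\mathbb R^n$ is *$\kappa$-spread* if $\|w\|_1\ge\kappa\sqrt n\|w\|$ for all $w\in W_0$. The input of $\mathsf{SV}(n,s,\kappa)$ is a basis of a subspace $W=W_0+\mathbb Rv$ of dimension $n/2$, where $W_0$ is $\kappa$-spread and $v\neq0$ has at most $s$ nonzero entries. The task is to output a nonzero multiple of $v$.

In the *planted model*, the entries of $v$ are independent. Each is standard Gaussian with probability $n^{-\alpha}$ and zero otherwise. The space $W_0$ is uniformly random of dimension $n/2-1$, and the input is a random orthonormal basis of $W$.

**Conjecture 3.3** (Planted sparse vector)**.** Fix $0<\alpha<1/2$.

(a) No polynomial time algorithm recovers $v$ up to scale with probability $1-o(1)$.

(b) The same holds for time $\exp(n^{\gamma})$, for every fixed $\gamma<1-2\alpha$.

Part (a) is the linear-dimension case of a conjecture of Mao & Wein (2021), who support it with a low-degree lower bound. Part (b) is the running time predicted by the low-degree analysis of Ding et al. (2021) for a closely related model. The known lattice reduction attacks need discrete entries and do not apply here.

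## 4 The Algorithm

We keep the four phases of Nagaraj et al. and replace the middle two. An integer $k\in[d]$ controls the running time.

**Phase 1: Reward Free RL.** Build an $\epsilon$-accurate planner for rewards linear in $\psi$.

**Phase 2: Finding Detecting Policies.** For each $h$, run Algorithm 1 (Section 6). It returns a mixture $\Pi_h^{\mathsf{det}}$ that is $p$-detecting, where
$$p=\tfrac1{512}\min\big(\zeta\sqrt{k/d},\ \beta^2\big).\tag{2}$$
This mixture need not be isotropic.

**Phase 3: Estimating the Reward Matrices.** For each $h$, run Algorithm 2 (Section 7). It fits each user within the span of the earlier users, and checks the fit using $\Pi_h^{\mathsf{det}}$.

**Phase 4: Planning.** Give each user's estimated rewards to the planner from Phase 1.

## 5 Main Results

### 5.1 Upper Bound

Let $L=\log(6NHd/\delta)$ and $b_0=1+\lfloor b/(rH)\rfloor$.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold. The algorithm runs in time $N\,\mathrm{poly}(|\mathcal A|)\,\mathsf P^k$ and queries at most*
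$$C\,NHL\left(\frac{r}{\zeta^2\xi^2}+\frac{1}{\zeta b_0}\sqrt{\frac dk}\right)+\mathsf P$$
*trajectories. With probability at least $1-\delta$, it outputs $\epsilon$-optimal policies for all but $b$ users.*

**Remark 5.2.** Taking $k=1$ and $b=0$ gives the polynomial time cost $\tilde O(r+\sqrt d)$. Taking $k=1$ and $b\ge rH\sqrt d$ gives cost $\tilde O(r)$. The additive term is polynomial for every $k$. We have not optimized it.

### 5.2 Lower Bound

**Theorem 5.3.** *Let $n$ be even, $d=n/2+1$, $\kappa\in(0,1]$, $m\ge1$ and $N\ge2b+1$. Consider instances with two states, $O(d\log d)$ actions, known deterministic transitions, and*
$$r=2,\qquad C_\mu=1,\qquad\zeta=\kappa/48,\qquad\xi=\kappa/12.$$
*Suppose that on every such instance a learner uses time $T$ and at most $mNH$ trajectories, and with probability at least $9/10$ outputs $\frac15$-optimal policies for all but $b$ users. Then for*
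$$1\le s\le\frac{\kappa^2n}{640\,m(b+1)},$$
*every instance of $\mathsf{SV}(n,s,\kappa)$ can be solved with probability at least $1-e^{-s}$ in time $nT+\mathrm{poly}(n,m,N,H)$.*

**Corollary 5.4.** *There is an absolute constant $\kappa$ for which the following holds on these instances. Let $N$ and $H$ be polynomially bounded in $d$, and fix $0\le a<1/2$.*

1. *Under Conjecture 3.3(a), no polynomial time learner has $m(b+1)\le d^a$ for all large $d$.*
2. *Under Conjecture 3.3(b), the same holds for time $\exp(d^\gamma)$, for every fixed $\gamma<1-2a$.*

*The same time bounds apply to finding a $d^{-a}$-detecting policy with probability $1/2$.*

**Remark 5.5.** For $0<a<1/2$, $b=0$ and large polynomial $N$, Theorem 5.1 attains $m\le d^a$ in time $\exp(\tilde O(d^{1-2a}))$. The exponents therefore match for every $H$. For constant $H$, the dependence on $b$ matches as well. The policy in Theorem 6.2 of Nagaraj et al. is $\beta^2/4$-detecting. So, under Conjecture 3.3(a), it cannot be computed in polynomial time for general policy classes.

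## 6 Obtaining Detecting Policies

Fix a step $h$. We first state which constraints on a policy can be met efficiently.

**Lemma 6.1.** *Let $\mathcal J$ be finite and $0<\eta\le1\le B$. For each $j\in\mathcal J$, let $\mathcal X_j$ be a nonempty compact convex subset of the Euclidean ball of radius $B$, in dimension at most $d^2$. Let $\ell_j(x;\psi)$ be convex in $x$, with values and subgradients bounded by $B$ on $\mathcal X_j\times\mathcal B_d$. Assume that values, subgradients and projections onto $\mathcal X_j$ take polynomial time.*

*Suppose some policy has $\mathbb E\ell_j(x;\psi_h)\ge0$ for all $j$ and $x\in\mathcal X_j$. Then with probability $1-\delta'$ we can compute a mixture with*
$$\mathbb E\ell_j(x;\psi_h)\ge-\eta\qquad\text{for all }j\text{ and }x\in\mathcal X_j.$$
*The number of trajectories is polynomial in $d,H,C_\mu,B,1/\eta$ and $\log(|\mathcal J|/\delta')$. The time is larger by a factor $|\mathcal J|\,\mathrm{poly}(|\mathcal A|)$ and a further such polynomial.*

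The first condition in (1) is not of this form, because the sphere is not convex. We instead use a finite set of unit vectors, called *anchors*, and require
$$\mathbb E|\langle\psi_h,x\rangle|\ge\tau\max_{z\text{ an anchor}}\langle z,x\rangle.$$
This is one convex constraint per anchor.

The condition gives detection when the anchors dominate the features that the policy itself visits. The anchors thus depend on the policy, and the policy depends on the anchors. We alternate between the two for logarithmically many epochs.

**Algorithm 1: Detecting Policy Search**

Set $Z_1=\{\pm e_1,\dots,\pm e_d\}$, $t_0=\lceil\log_2d\rceil$ and
$$\eta=\min\Big(\frac{\tau}{4\sqrt d},\frac\Lambda2,p\Big),\qquad n_0=\Big\lceil \frac{Cd}{\eta^{2}}\log\frac{d}{\eta\delta'}\Big\rceil .$$
For $t=1,\dots,t_0$:

1. Compute $\Pi_t$ by Lemma 6.1, with tolerance $\eta$ and the following constraints.
   - For each $z\in Z_t$, use $\ell_z(x;\psi)=|\langle\psi,x\rangle|-\tau$ on $\mathcal X_z=\{x:\langle z,x\rangle=1,\ \|x\|\le\sqrt d\}$.
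   - Use $\ell_0(X;\psi)=\Lambda-\psi^\top X\psi$ on the density matrices.
2. Draw $n_0$ trajectories from $\Pi_t$. Let $z_1,\dots,z_{n_0}$ be their features at step $h$.
3. Form $Z_{t+1}$ by adding to $Z_t$ the normalizations of all nonzero sums $\pm z_{i_1}\pm\dots\pm z_{i_k}$, with repeated indices allowed.

Output the uniform mixture of $\Pi_1,\dots,\Pi_{t_0}$.

The gain of $\sqrt k$ comes from the next inequality.

**Lemma 6.2.** *Let $z_1,\dots,z_{n_0}\in\mathcal B_d$ satisfy $\frac1{n_0}\sum_i z_iz_i^\top\preceq\Lambda'I$. Let $x\in\mathbb R^d$ and $M\ge0$ satisfy $\langle w,x\rangle\le M\|w\|$ for every signed sum $w$ of $k$ of the $z_i$, with repetitions allowed. If $\hat p$ is the fraction of indices with $\langle z_i,x\rangle\ne0$, then*
$$\frac1{n_0}\sum_i|\langle z_i,x\rangle|\le M\Big(\frac{\hat p}{\sqrt k}+\sqrt{\Lambda'\hat p}\Big).$$

In the next two statements, $\delta'=\delta/(2+2H(r+1))$.

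**Theorem 6.3.** *Under Assumption 2.2, with probability $1-\delta'$, Algorithm 1 outputs a $p$-detecting mixture, with $p$ as in (2). It uses $\mathsf P$ trajectories and time $\mathrm{poly}(|\mathcal A|)\mathsf P^k$.*

Fitting a user inside a known subspace is easier. Using a separate policy for this makes the cost $r+\sqrt d$ rather than $r\sqrt d$.

**Lemma 6.4.** *Under Assumption 2.2, let $V$ be a given subspace with $1\le\dim V\le r$. Using $\mathsf P$ trajectories and polynomial time, with probability $1-\delta'$ we can compute a mixture $\Pi^V$ with the following property. The vectors $P_V\psi_h$ from $K_1=\lceil16rL/\beta^2\rceil$ independent trajectories span $V$ with probability at least $1-re^{-L}$.*

## 7 Matrix Estimation One User at a Time

Let $K_2=\lceil L/(pb_0)\rceil$ and $K_3=\lceil8(d+L)/p\rceil$.

**Algorithm 2: Fit and Check**

Set $V=\{0\}$. For $u=1,\dots,N$, using trajectories of user $u$:

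1. Draw $K_1$ trajectories from $\Pi^V$. Let $\hat\theta_{hu}$ be a least squares fit, within $V$, to their rewards at step $h$. If $V=\{0\}$, simply take $\hat\theta_{hu}=0$.
2. Draw $K_2$ trajectories from $\Pi_h^{\mathsf{det}}$. *Accept* if $\hat\theta_{hu}$ predicts all their rewards at step $h$ exactly.
3. Otherwise *reject*. Draw $K_3$ trajectories from $\Pi_h^{\mathsf{det}}$ and refit $\hat\theta_{hu}$ over $\mathbb R^d$. Replace $V$ by $V+\mathbb R\hat\theta_{hu}$ and recompute $\Pi^V$.

The algorithm aborts if there is an $(r+1)$-th rejection.

**Theorem 7.1.** *Suppose $\Pi_h^{\mathsf{det}}$ is $p$-detecting. Outside an event of probability $3Nre^{-L}$, either a call to Lemma 6.4 fails, or Algorithm 2 recovers all but $r(b_0-1)$ rows of $\Theta_h$ exactly.*

**Remark 7.2.** If a policy satisfying (1) is supplied, it can serve both as $\Pi^V$ and as a $\beta^2$-detecting policy. Algorithm 2 with $b=0$ then recovers $\Theta_h$ from $\tilde O(r(N+d)/\beta^2)$ trajectories by linear algebra alone.

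## 8 Hiding a Sparse Vector in the Features

Fix an instance of $\mathsf{SV}(n,s,\kappa)$ with $s\le\kappa^2n/8$, and let $\Omega$ be the support of $v$. Call $D\subseteq[n]$ *admissible* if $|D|\le\kappa^2n/8$ and $\Omega\not\subseteq D$. We build an MDP after deleting the coordinates in $D$.

Let $I=[n]\setminus D$. Restriction from $W$ to $\mathbb R^I$ is injective, as shown in Appendix B. Let $Q\in\mathbb R^{I\times(d-1)}$ have orthonormal columns spanning the image, and let $Q_i$ denote its rows.

The MDP $\mathcal M_D$ has states $\mathsf{live}$ and $\mathsf{done}$, and starts in $\mathsf{live}$. Its actions are $\mathsf{wait}$ and the pairs $(i,\sigma)$ with $i\in I$, $\sigma\in\{\pm1,\pm2,\pm4,\dots\}$ and $|\sigma|\le\sqrt{2n}$. Waiting in $\mathsf{live}$ stays in $\mathsf{live}$. Everything else leads to $\mathsf{done}$. The reward features are
$$\psi(\mathsf{live},(i,\sigma))=\frac{(1,\sigma Q_i)}{2\sqrt d},\qquad\psi=\frac{(1,0)}{2\sqrt d}\quad\text{otherwise}.$$

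**Lemma 8.1.** *For admissible $D$, $\mathcal M_D$ is a linear MDP with $C_\mu=1$. It satisfies Assumption 2.2 with $\zeta=\kappa/48$ and $\xi=\kappa/12$.*

A *$q$-pointer* is a randomized procedure that takes $W$ and an admissible $D$, and returns an index in $I$ that lies in $\Omega$ with probability at least $q$. We obtain one by watching the learner test users who all have constant rewards.

**Lemma 8.2.** *One run of the learner in Theorem 5.3 gives a $q$-pointer with $q=1/(5m(b+1))$.*

One weak guess does not reveal $v$. However, the learner must also succeed after that coordinate is deleted, so we can ask again.

**Lemma 8.3.** *If $1\le s\le q\kappa^2n/128$, then $n$ calls to a $q$-pointer and polynomial additional time recover $v$ up to scale with probability at least $1-e^{-s}$.*

## 9 Discussion

With an isotropic policy in hand, the cost per user is nearly free of the dimension. If we know only that such a policy exists, polynomial time achieves an additional cost of $\tilde O(\sqrt d)$, and this exponent is optimal unless Conjecture 3.3 fails.

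Like Nagaraj et al., we rely on exact rewards in the upper bound. For $b>0$, we have not determined the optimal dependence on $r$ and $H$. It would also be interesting to find conditions on the features under which detecting policies are easy to compute.

## A Analysis: Upper Bound

### A.1 Proof of Theorem 5.1

We make one reward free run, $H$ runs of Algorithm 1, and at most $rH$ calls to Lemma 6.4. Each fails with conditional probability at most $\delta'$, for a total of $\delta/2$. The exceptional events of Theorem 7.1 add at most $3NHre^{-L}\le\delta/2$.

Outside these events, at most $rH(b_0-1)\le b$ users have a wrong reward vector at any step. The planner gives every other user an $\epsilon$-optimal policy.

The number of trajectories is at most $NH(K_1+K_2)+rHK_3+\mathsf P$. Here $rHK_3\le\mathsf P$, and by (2),
$$K_2\le1+512L\Big(\frac1{\beta^2}+\frac{\sqrt{d/k}}{\zeta b_0}\Big).$$
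This gives the stated count. Executing a trajectory of $\Pi_h^{\mathsf{det}}$ requires evaluating sums over at most $\mathsf P^k$ anchors, which gives the running time. ∎

### A.2 Proof of Lemma 6.1

We play $R$ rounds, maintaining points $x_j^t\in\mathcal X_j$ and a distribution $w^t$ on $\mathcal J$, initially uniform. In round $t$, define
$$g_t(\psi)=\sum_jw_j^t\,\ell_j(x_j^t;\psi).$$
By hypothesis, some policy has $\mathbb Eg_t(\psi_h)\ge0$. So the planner of Section 2 finds a policy $\pi^t$ with
$$\mathbb E_{\pi^t}g_t(\psi_h)\ge-\eta/4,\tag{3}$$
except with probability $\delta'/(3R)$.

Draw one trajectory from $\pi^t$, with feature $\psi^t$ at step $h$. Update each $x_j^t$ by projected subgradient descent on $\ell_j(\cdot;\psi^t)$. Update $w^t$ by exponential weights with losses $\ell_j(x_j^t;\psi^t)$. With the usual step sizes, these methods have regret at most $CB^2\sqrt R$ (Zinkevich, 2003) and $CB\sqrt{R\log|\mathcal J|}$ (Freund & Schapire, 1997) on every loss sequence. Take
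$$R=\Big\lceil CB^4\eta^{-2}\Big(d^2\log\frac{48B^2}\eta+\log\frac{|\mathcal J|}{\delta'}\Big)\Big\rceil.$$
Adding the two regret bounds gives, for all $j$ and $x\in\mathcal X_j$,
$$\frac1R\sum_t\ell_j(x;\psi^t)\ge\frac1R\sum_tg_t(\psi^t)-\frac\eta4.\tag{4}$$

By Azuma's inequality, except with probability $\delta'/3$,
$$\frac1R\sum_tg_t(\psi^t)\ge\frac1R\sum_t\mathbb E_{\pi^t}g_t(\psi_h)-\frac\eta4.\tag{5}$$

Each $\mathcal X_j$ has an $\eta/(16B)$-net of size at most $(48B^2/\eta)^{d^2}$. Apply Azuma's inequality with deviation $\eta/8$ at every net point, and use that $\ell_j$ is $B$-Lipschitz. Except with probability $\delta'/3$, for all $j$ and $x$,
$$\frac1R\sum_t\mathbb E_{\pi^t}\ell_j(x;\psi_h)\ge\frac1R\sum_t\ell_j(x;\psi^t)-\frac\eta4.\tag{6}$$
By (3)–(6), the uniform mixture of the $\pi^t$ has the required property. The resource bounds follow because there are $R$ planner calls and $g_t$ is a sum of $|\mathcal J|$ terms. ∎

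### A.3 Proof of Lemma 6.2

We may assume $\hat p>0$. Pick $i$ uniformly among the indices with $\langle z_i,x\rangle\ne0$, and let $Y=\mathrm{sign}(\langle z_i,x\rangle)z_i$. For every unit $y$,
$$\langle\mathbb EY,y\rangle^2\le\mathbb E\langle Y,y\rangle^2\le\Lambda'/\hat p.$$
Let $w$ be the average of $k$ independent copies of $Y$. Since $\mathbb E\|w-\mathbb EY\|^2\le1/k$,
$$\frac1{n_0\hat p}\sum_i|\langle z_i,x\rangle|=\mathbb E\langle w,x\rangle\le M\,\mathbb E\|w\|\le M\Big(\frac1{\sqrt k}+\sqrt{\frac{\Lambda'}{\hat p}}\Big).$$
Multiplying by $\hat p$ proves the claim. ∎

### A.4 Proof of Theorem 6.3

Every $x\in\mathcal X_z$ has $\|x\|\ge1$. By (1), $\Pi^*_h$ therefore satisfies all the constraints in every epoch. Lemma 6.1 applies with $B=\sqrt d+\Lambda+1$, and we run it with failure probability $\delta'/(2t_0)$. Since $|Z_t|\le2d+t_0(2n_0)^k$ and $k\le d$, the resource bounds follow.

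For unit $x$, consider the three functions
$$|\langle\psi,x\rangle|,\qquad\langle\psi,x\rangle^2,\qquad\mathbf 1\{\langle\psi,x\rangle\ne0\}.$$
Except with probability $\delta'/(2t_0)$, their sample means in epoch $t$ are within $\eta$ of their means under $\Pi_t$, uniformly in $x$. For the first two, use Hoeffding's inequality on an $\eta/8$-net of the sphere. For the third, use the VC inequality (see Vershynin, 2018). A set shattered by hyperplanes through the origin is linearly independent, so the VC dimension is at most $d$. Assume from now on that all these events hold.

Fix any unit $x$, and let $M_t=\max_{z\in Z_t}\langle z,x\rangle$. Then
$$d^{-1/2}\le M_1\le\dots\le M_{t_0+1}\le1.$$
At most $\frac12\log_2d\le t_0/2$ epochs can have $M_{t+1}>2M_t$. Consider any other epoch $t$.

If $z$ attains $M_t$, then $x/M_t\in\mathcal X_z$. Hence $\mathbb E_{\Pi_t}|\langle\psi_h,x\rangle|\ge(\tau-\eta)M_t$, and the sample satisfies
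$$\frac1{n_0}\sum_i|\langle z_i,x\rangle|\ge(\tau-\eta)M_t-\eta\ge(\tau-2\sqrt d\,\eta)M_t\ge\frac\tau2M_t\ge\frac\tau4M_{t+1}.$$
Its second moment matrix is at most $(\Lambda+2\eta)I\preceq2\Lambda I$. Lemma 6.2 with $M=M_{t+1}$ now gives
$$\frac\tau4\le\frac{\hat p}{\sqrt k}+\sqrt{2\Lambda\hat p}.$$
One of the two terms is at least $\tau/8$. Therefore
$$\hat p\ge\min\big(\tau\sqrt k/8,\ \beta^2/128\big)\ge4p,$$
and $\mathbb P_{\Pi_t}(\langle\psi_h,x\rangle\ne0)\ge4p-\eta\ge2p$.

Which epochs qualify depends on $x$, but at least half always do. The uniform mixture is thus $p$-detecting. ∎

### A.5 Proof of Lemma 6.4

Let $\bar\psi=P_V\psi/\|P_V\psi\|$, with $\bar\psi=0$ if $P_V\psi=0$. For unit $x\in V$, (1) and Cauchy–Schwarz give, under $\Pi^*_h$,
$$\tau^2\le\mathbb E\langle\bar\psi_h,x\rangle^2\cdot\mathbb E\|P_V\psi_h\|^2\le r\Lambda\,\mathbb E\langle\bar\psi_h,x\rangle^2.$$
So $\Pi^*_h$ satisfies the constraint given by $\ell(X;\psi)=\bar\psi^\top X\bar\psi-\beta^2/r$ on the density matrices of $V$. Lemma 6.1 with $\eta=\beta^2/(2r)$ yields a mixture with $\mathbb E\bar\psi_h\bar\psi_h^\top\succeq\frac{\beta^2}{2r}I_V$.

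We use the matrix Chernoff bound (Tropp, 2012) in the following form. Consider a sum of independent positive semidefinite matrices of size at most $r$ and norm at most one. If its mean has least eigenvalue $\lambda$, then the sum is singular with probability at most $re^{-\lambda/8}$. For $K_1$ copies of $\bar\psi_h\bar\psi_h^\top$, we have $\lambda\ge8L$. ∎

### A.6 Proof of Theorem 7.1

A *stage* is a period during which $V$ does not change. User $u$ is an *outsider* if $\theta_{hu}\notin V$ when $u$ is processed. We follow the algorithm until the first failure of Lemma 6.4 or the first of these events:

1. The projected features in step 1 do not span $V$.
2. The features in step 3 do not span $\mathbb R^d$.
3. The first $b_0$ outsiders of some stage are all accepted.

Until then, every non-outsider is fitted exactly and accepted. Every rejected user is an outsider and is refitted exactly. Thus $V$ stays within the row space of $\Theta_h$ and grows at each rejection. There are at most $r$ rejections, and at most $r$ stages contain outsiders.

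Event 1 has probability at most $Nre^{-L}$, by Lemma 6.4.

For event 2, while the span is proper, each new feature leaves it with conditional probability at least $p$. The failure probability per rejection is therefore at most $\mathbb P(\mathsf{Bin}(K_3,p)<d)\le e^{-L}$.

For event 3, an outsider's error $\hat\theta_{hu}-\theta_{hu}$ is nonzero and is fixed before step 2. Given the past, that user is accepted with probability at most $(1-p)^{K_2}$. The probability per stage is at most $e^{-pK_2b_0}\le e^{-L}$.

The total is at most $(N+2)re^{-L}\le3Nre^{-L}$. Outside these events, only accepted outsiders are wrong, and there are at most $r(b_0-1)$ of them. ∎

## B Analysis: Lower Bound

Suppose $|D|\le\kappa^2n/8$, so that $|D\cup\Omega|\le\kappa^2n/4$. By Cauchy–Schwarz, every $w_0\in W_0$ satisfies
$$\sum_{i\notin D\cup\Omega}|w_{0,i}|\ge\big(\kappa\sqrt n-\sqrt{|D\cup\Omega|}\big)\|w_0\|\ge\frac\kappa2\sqrt n\,\|w_0\|.\tag{7}$$
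If $w_0+cv$ vanishes on $I$, then (7) forces $w_0=0$. Hence
$$\ker(W\to\mathbb R^I)=\begin{cases}\{0\}&\text{if }\Omega\not\subseteq D,\\ \mathbb Rv&\text{if }\Omega\subseteq D.\end{cases}\tag{8}$$
For admissible $D$, write $\bar v=v_I/\|v_I\|=Qy^*$, where $\|y^*\|=1$.

### B.1 Proof of Lemma 8.1

Since $\|Q_i\|\le1$, we have $\|\psi\|^2\le(1+2n)/(4d)\le1$. Set $\phi(\mathsf{live},\mathsf{wait})=e_1$, and give every other pair one of $e_2,\dots,e_d$, using each of these in state $\mathsf{live}$. Take $\mu_{1h}$ to be the point mass at $\mathsf{live}$, and every other $\mu_{jh}$ to be the point mass at $\mathsf{done}$. This gives the stated transitions with $C_\mu=1$. It also meets the reachability assumption of Nagaraj et al., with parameter $1/d$.

For $i\in I$, let
$$\nu_i=\tfrac12\big(|I|^{-1}+\bar v_i^2\big).$$
These numbers sum to one. Let $\sigma_i$ be the largest power of two not exceeding $\nu_i^{-1/2}$, so that $1\le\sigma_i\le\sqrt{2n}$. The policy $\Pi^*_h$ waits until step $h$, draws $i\sim\nu$, and plays $(i,\pm\sigma_i)$ with a uniform sign.

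Fix a unit vector $x=(x_0,y)$ and let $w=Qy$. Then $X:=\sqrt d\langle\psi_h,x\rangle=(x_0\pm\sigma_iw_i)/2$. Since $\nu_i\sigma_i^2\le1$, we have $\mathbb EX^2\le1/4$. The random sign gives
$$\mathbb E|X|\ge\tfrac12\max\Big(|x_0|,\ \sum_i\nu_i\sigma_i|w_i|\Big).$$
Moreover $\nu_i\sigma_i\ge\sqrt{\nu_i}/2\ge(n^{-1/2}+|\bar v_i|)/4$, so
$$\sum_i\nu_i\sigma_i|w_i|\ge\frac14\Big(\frac{\|w\|_1}{\sqrt n}+|\langle\bar v,w\rangle|\Big).$$

Write $w=(w_0)_I+c\bar v$ with $w_0\in W_0$. By (7), $\|w\|_1/\sqrt n\ge\kappa\|w_0\|/2$. The distance from $w$ to $\mathbb R\bar v$ is at most $\|w_0\|$, so
$$\|y\|=\|w\|\le|\langle\bar v,w\rangle|+\|w_0\|.$$
It follows that $\sum_i\nu_i\sigma_i|w_i|\ge\kappa\|y\|/8$, and
$$\mathbb E|X|\ge\frac\kappa{16}\max(|x_0|,\|y\|)\ge\frac\kappa{24}.$$
Therefore $\mathbb E|X|-\frac\kappa{12}\mathbb EX^2\ge\kappa/48$. ∎

### B.2 Proof of Lemma 8.2

Let $\sigma_{\max}\ge\sqrt{n/2}$ be the largest available scale. Define
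$$\theta^0=\frac{\sqrt d}2(1,0),\qquad\theta^\pm=\frac{\sqrt d}2\Big(1,\ \pm\frac{y^*}{\sigma_{\max}\|\bar v\|_\infty}\Big).$$
Since $\sigma_{\max}\|\bar v\|_\infty\ge\sqrt{n/(2s)}\ge1$, all three vectors have norm at most $\sqrt d$. Under $\theta^0$, every reward is $1/4$. Under $\theta^\pm$, playing $(i,\sigma)$ in $\mathsf{live}$ gives
$$\frac14\pm\frac{\sigma\bar v_i}{4\sigma_{\max}\|\bar v\|_\infty}\in\Big[0,\frac12\Big],$$
and every other reward is $1/4$.

The pointer runs the learner on $\mathcal M_D$ with $\theta_{hu}=\theta^0$ for all $h,u$. This *null run* needs no knowledge of $v$. The pointer then picks one of the queried trajectories uniformly. If that trajectory played $(i,\sigma)$ in $\mathsf{live}$, it returns $i$. Otherwise it returns any index in $I$.

Call a trajectory a *hit at step $h$* if at that step it plays some $(i,\sigma)$ with $i\in\Omega$ in $\mathsf{live}$. A trajectory is a hit at no more than one step.

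Fix a step $h$ and a group $G$ of $2b+1$ users. Consider two alternative instances, in which every user of $G$ has $\theta^+$ at step $h$, or every user of $G$ has $\theta^-$ at step $h$. All other reward vectors remain $\theta^0$. Both instances have rank at most two, so by Lemma 8.1 the learner's guarantee applies.

Couple these two runs with the null run using the same randomness. If the null run has no hit at step $h$ from $G$, then all three runs see the same data and output the same policies.

For $u\in G$, the optimal value in either alternative is $H/4+1/4$. The values of any one policy in the two alternatives sum to $H/2$. So no policy is $\frac15$-optimal in both. When the outputs coincide, one of the alternatives therefore has at least $b+1$ failed users. Each alternative has this outcome with probability at most $1/10$. Hence the null run has a hit at step $h$ from $G$ with probability at least $4/5$.

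Sum over all $h$ and over $\lfloor N/(2b+1)\rfloor\ge N/(4(b+1))$ disjoint groups. The expected number of hits is at least $NH/(5(b+1))$. There are at most $mNH$ trajectories, so the chosen one is a hit with probability at least $1/(5m(b+1))$. ∎

### B.3 Proof of Lemma 8.3

Start with $D=\emptyset$. Call the pointer, add the returned index to $D$, and compute the kernel in (8). If it is nonzero, output a generator. Otherwise repeat, for at most $R=\lfloor\kappa^2n/8\rfloor\ge\kappa^2n/16$ calls.

By (8), any output is a nonzero multiple of $v$, and $D$ is admissible at every call. Each call therefore adds a new element of $\Omega$ with conditional probability at least $q$. At most $s$ such additions are needed. Since $Rq\ge8s$, the failure probability is at most
$$\mathbb P(\mathsf{Bin}(R,q)<s)\le e^{-Rq/8}\le e^{-s}.$$
∎

### B.4 Proofs of Theorem 5.3 and Corollary 5.4

Theorem 5.3 follows by substituting the value of $q$ from Lemma 8.2 into Lemma 8.3.

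For the corollary, we use the following fact (Kashin, 1977; Szarek, 1978). There is an absolute constant $\kappa>0$ such that a uniformly random subspace of $\mathbb R^n$ of dimension at most $n/2$ is $\kappa$-spread with probability $1-o(1)$.

Choose $\alpha\in(a,1/2)$. For item 2, choose it close enough to $a$ that $\gamma<1-2\alpha$. With probability $1-o(1)$, the planted model gives an instance of $\mathsf{SV}(n,s,\kappa)$ with $s=\lceil2n^{1-\alpha}\rceil$. For large $n$, we have $s\le\kappa^2n/(640d^a)$. Theorem 5.3 then recovers $v$ with probability $1-o(1)$ and polynomial overhead. This contradicts the corresponding part of Conjecture 3.3.

Finally, suppose an algorithm finds a $d^{-a}$-detecting policy for $\mathcal M_D$ with probability $1/2$. For $x=(0,y^*)$, we have $\langle\psi_h,x\rangle\ne0$ exactly when the trajectory is a hit at step $h$. One trajectory from the returned policy therefore gives a $(d^{-a}/2)$-pointer. Lemma 8.3 yields the same contradiction. ∎
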